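# RoSS: How Smooth Can a Black Box Be and Still Identify Continuous Target Shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under continuous target shift, the importance weight function solves an integral equation whose operator is assumed to be injective. For high-dimensional features, Kim et al. (2024) first replace $\mathbf x\in\mathbb R^p$ by the scalar output of a regression model. We ask which scalar summaries are guaranteed to keep the weights identifiable, and at what cost. For $k$ times continuously differentiable densities, such a summary of smoothness $\sigma$ exists if and only if $\sigma<k+1$. Below this threshold a generic summary works, and so does the exact regression function of a generic model. The law of this one scalar then determines the entire $p$-dimensional feature density. We find the best possible stability exponent and the best possible polynomial rate for recovering that density, and we approach both with an explicit construction named *RoSS*. Both exponents deteriorate linearly in $p$, so the dimension removed by the summary returns as ill-posedness.

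## 1 Introduction

Consider features $\mathbf x\in[0,1]^p$, with $p\ge2$, and a response $y\in[0,1]$. Under target shift, a labeled source population and an unlabeled target population share $p(\mathbf x|y)$ but have different laws of $y$. Adaptation requires the weight $\omega(y)=p_t(y)/p_s(y)$. The ReTaSA method of Kim et al. (2024) estimates it by a regularized inversion of the operator $T\rho=\mathbb E_s\{\rho(y)|\mathbf x\}$, and its theory assumes that $T$ is injective.

Kernel estimates of $T$ are poor when $p$ is large. Kim et al. therefore replace $\mathbf x$ by a black-box estimate $S(\mathbf x)$ of $\mathbb E_s(y|\mathbf x)$. This changes the operator, and injectivity has to be established again. It seems unlikely that a guarantee is possible. The level sets of a differentiable $S$ are typically hypersurfaces, and mass moved along them is invisible. However, moving mass along slightly rough hypersurfaces destroys the smoothness of a density. We turn this observation into sharp results.

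**Related Work.** Black-box shift estimation is due to Lipton et al. (2018), who assume an invertible confusion matrix; see also Garg et al. (2020). Rabanser et al. (2019) observed empirically that black-box outputs detect many other shifts too. Recent theory for continuous responses assumes completeness (Lee et al., 2025; Liu, Wang and Han, 2026) or a source condition (Liu and Guo, 2026) for the operator being inverted. Our question is whether such assumptions survive a reduction of the features. Genericity of completeness itself is studied by Andrews (2017).

Outside domain adaptation, Cuesta-Albertos et al. (2007) show that, under a moment condition, a random linear projection separates a *fixed pair* of distributions. By the dual form of Kolmogorov's superposition theorem, $2p+1$ *continuous* functions separate all measures on the cube (see Sternfeld, 1985). Kahane (1975) proved the superposition theorem by Baire category, a method we also use. The idea of encoding infinitely many measurements in one irregular probe appears in Helin et al. (2012), for the wave equation. We know of no earlier threshold or rate for a single differentiable statistic that separates all smooth densities.

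**Our Contributions.**

1. We find the exact smoothness threshold, $k+1$, for a summary to preserve identifiability in every $C^k$ model. The regression function of a generic model has this property (Theorem 1).
2. We construct the **Ro**ugh **S**calar **S**ummary (RoSS) and prove matching bounds on the exponents of stability and of density estimation from scalar outputs (Theorem 2).
3. We quantify the effect on the importance weights. Even for the best summary, the regularity index $\beta$ drops in the worst case to $\beta/\gamma_*$, for an explicit $\gamma_*$ of order $p$ (Theorem 3).

## 2 The Reduced Integral Equation

Write $\Omega=[0,1]^p$, and fix an integer $k\ge1$ and a constant $B\ge2$. The space $C^\sigma$ consists of $\sigma$ times continuously differentiable functions when $\sigma$ is an integer, and is the Hölder space otherwise. The $C^k$ norm is the largest sup norm of a derivative of order at most $k$. Constants $c,C>0$ may depend on the fixed parameters and on the summary, but not on the model, the scale or the sample size.

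**Operator Notations.** As in Kim et al. (2024), let $L^2(y)$ be the space of mean-zero square-integrable functions under the source law, and let $\|\cdot\|$ be the source $L^2$ norm. With $\rho_0=\omega-1$ and $\eta=p_t(\mathbf x)/p_s(\mathbf x)-1$, target shift gives $T\rho_0=\eta$.

A *summary* is a measurable map $S:\Omega\to\mathbb R$. Using it in place of $\mathbf x$ replaces $T$ by
$$T_S\rho=\mathbb E_s\{\rho(y)\,|\,S(\mathbf x)\}.$$
The quantity $\|T_S\rho_0\|^2$ is the $\chi^2$ divergence of the target law of $S$ from its source law. Writing $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, define
$$|g|_S=\sup\Big\{\int_\Omega F(S)\,g\,d\mathbf x:\ \|F(S)\|_2\le1\Big\}.$$
This is the norm of the orthogonal projection of $g$ onto the functions of $S$.

**Identifiability.** We use a uniform version of the smoothness and identifiability assumptions of Kim et al.

**Assumption 1.** The joint source density satisfies $\|p_s\|_{C^k}\le B$ and $p_s\ge1/B$ on $\Omega\times[0,1]$, and $T$ is injective. We denote this class of models by $\mathcal M$.

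**Definition 1.** A summary is *faithful* if $|g|_S>0$ for every nonzero $g\in C^k(\Omega)$.

Equivalently, distinct $C^k$ densities of $\mathbf x$ give distinct laws of $S(\mathbf x)$.

**Ill-posedness.** A faithful summary can still make the inversion much harder. We measure this as follows.

**Definition 2.** A summary has *exponent* $\gamma\ge1$ if $|g|_S\ge c\|g\|_2^\gamma$ whenever $\|g\|_{C^k}\le1$.

Neither definition mentions $y$, but they describe exactly what happens to the integral equation.

**Proposition 1.**

(a) $S$ is faithful if and only if $T_S$ is injective for every model in $\mathcal M$.

(b) $S$ has exponent $\gamma$ if and only if $\|T_S\rho\|\ge c\|T\rho\|^\gamma$ for every model in $\mathcal M$ and all $\|\rho\|\le1$.

If $S\in C^k$ is nonconstant, both statements remain true when $\mathcal M$ is restricted to models in which $\mathbb E_s(y|\mathbf x)$ is a nonconstant affine function of $S$.

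## 3 Construction of the Rough Scalar Summary

For $1\le\sigma<k+1$, put
$$b=k+\frac{p-1}{2},\qquad \mu=\max\Big\{p,\ \frac{b}{k+1-\sigma}\Big\},$$
and
$$\gamma_*=\frac{b+\mu(\sigma-1)}{k}=\max\Big\{\frac{b+p(\sigma-1)}{k},\ \frac{b}{k+1-\sigma}\Big\}.\tag{1}$$
Write $\mathbf x=(x_1,u)$ with $u\in[0,1]^{p-1}$. We start from the summary $x_1$ and bend its level sets. Each small bend records one Fourier coefficient of the density in the variable $u$.

Fix a tolerance $\zeta\in(0,1)$. Let $D=\lceil(k+1)(1+\zeta)/\zeta\rceil$, and let $L>kD$ be a power of two. Choose a smooth $\psi$, compactly supported in $(0,2/L)$, with $\psi(1/L)=1$. Take integers $a_{j+1}=\lceil(1+\zeta)a_j\rceil$ and set
$$h_j=2^{-a_j},\qquad \delta_j=2^{-\lceil\mu a_j\rceil},\qquad A_j=\kappa j^{-2}\delta_j^\sigma .$$
Here $a_1$ is large enough that $\delta_j/\delta_{j+1}\ge L$ for all $j$, and $\kappa\in(0,1)$ is small.

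At level $j$, divide $[0,1]$ into *windows* of length $h_j$ and into *slabs* $(l\delta_j,(l+1)\delta_j]$. Let $e_\nu$ be the orthonormal tensor cosine basis of $L^2([0,1]^{p-1})$. Give each slab an index $\nu(l)\in\{0,\dots,h_j^{-1}-1\}^{p-1}$, so that every index occurs exactly $q_j=h_j^p/\delta_j$ times in every window. This is possible because $\mu\ge p$. Define
$$f_j(\tau,u)=A_j\sum_l\psi(\tau/\delta_j-l)\,e_{\nu(l)}(u),\qquad Z(\tau,u)=\tau+\sum_{j\ge1}f_j(\tau,u).$$

We have $\|f_j\|_{C^\sigma}\le C\kappa j^{-2}$. For small $\kappa$, the map $Z(\cdot,u)$ and all its partial sums are therefore increasing bijections of $[0,1]$ with derivative in $[1/2,2]$. RoSS is the inverse map:
$$S(Z(\tau,u),u)=\tau .$$
It belongs to $C^\sigma(\Omega)$.

The recorded coefficients are read off by finite differences of the distribution function of $S$. Put $\tau_{l,r}=(l+r/L)\delta_j$. For each window $W$ and index $\nu$, let
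$$F_{W,\nu}(t)=-\frac{\sqrt{h_j}}{q_jLA_j}\sum_{\substack{l\text{ in }W\\ \nu(l)=\nu}}\ \sum_{r=0}^L(-1)^r\binom Lr\mathbf 1\{t\le\tau_{l,r}\}.\tag{2}$$
Let $\Lambda_jg$ be the vector of the $h_j^{-p}$ integrals $\int F_{W,\nu}(S)g$.

Given $m$ independent target outputs $S(\mathbf x_i)$, let $\widehat\Lambda_j$ be the vector of sample means of the $F_{W,\nu}(S)$. Let $\mathcal D$ be the class of densities on $\Omega$ with $C^k$ norm at most $B$. Take the largest $j$ with $h_j\ge m^{-1/(2k\gamma_*+p)}$. The estimator $\widehat p_t$ minimizes the Euclidean distance $|\Lambda_jf-\widehat\Lambda_j|$ over $f\in\mathcal D$, up to an error $h_j^k$.

## 4 Theoretical Analysis

All proofs are in the supplementary materials. A property is *generic* if it holds on a countable intersection of dense open sets.

**Theorem 1 (smoothness threshold).**

(a) A summary that is $C^{k+1}$ on some nonempty open set is not faithful. The same holds for summaries with values in $\mathbb R^d$, for any $d<p$.

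(b) If $1\le\sigma<k+1$, a generic element of the closure of $C^\infty(\Omega)$ in $C^\sigma(\Omega)$ is faithful.

(c) For a generic positive $C^k$ joint density, the regression function $S=\mathbb E_s(y|\mathbf x)$ is faithful and $T_S$ is injective.

**Remark 1.** The exact regression function generically has only the smoothness of the model, which is one derivative short of the threshold. A fitted neural network, tree ensemble or Gaussian kernel machine is smooth on some open set, so it is never faithful. By (b), an arbitrarily small $C^k$ perturbation makes any $C^k$ predictor faithful.

For the next result, define
$$\mathcal R_m(S)=\inf_{\widehat p}\ \sup_{p_t\in\mathcal D}\mathbb E\|\widehat p-p_t\|_2 ,$$
where $\widehat p$ uses only $S(\mathbf x_1),\dots,S(\mathbf x_m)$, with $\mathbf x_i\sim p_t$. Statements about rates are for sufficiently large $m$.

**Theorem 2 (optimal exponents).** Let $1\le\sigma<k+1$.

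(a) No $S\in C^\sigma(\Omega)$ has an exponent smaller than $\gamma_*$, and every such $S$ satisfies
$$\mathcal R_m(S)\ge c\,m^{-k/(2k\gamma_*+p)}/\log m .$$

(b) RoSS has exponent $(1+2\zeta)\gamma_*$, and the estimator of Section 3 satisfies
$$\sup_{p_t\in\mathcal D}\mathbb E\|\widehat p_t-p_t\|_2\le C\,m^{-(1-\zeta)k/(2k\gamma_*+p)} .$$

**Remark 2.** Since $\zeta$ is arbitrary, both exponents are exact. The classical rate with the full features corresponds to $\gamma_*=1$. When the source law is known, (b) also gives an estimate of $\eta$ from the scalar outputs alone. It does not use the target shift assumption.

**Remark 3.** The two terms in (1) come from different obstructions. First, $h^{-p}$ coefficients must fit on a line, which forces bends at scale $h^p$ or finer. Second, a bend that is too coarse can be imitated by a smooth change of the density. The second term diverges as $\sigma\uparrow k+1$, in agreement with Theorem 1.

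We now return to the weights. Let $\lambda_i$ be the singular values of $T$ and $\varphi_i\in L^2(y)$ its singular functions. The unit ball of the $\beta$-regularity space is
$$\Phi_\beta(1)=\Big\{\rho:\ \sum_i\langle\rho,\varphi_i\rangle^2\lambda_i^{-2\beta}\le1\Big\}.$$

**Theorem 3 (importance weights).** Let $\beta>0$.

(a) If $S$ has exponent $\gamma$, then for every model in $\mathcal M$ and all $\rho,\rho'\in\Phi_\beta(1)$,
$$\|\rho-\rho'\|\le C\|T_S(\rho-\rho')\|^{\beta/(\beta+\gamma)} .$$

(b) Let $S\in C^\sigma(\Omega)$ with $1\le\sigma<k+1$. For any estimator that knows the source law and observes $m$ target values of $S$, there are a model in $\mathcal M$ and a positive weight $1+\rho_0$, with $\rho_0\in\Phi_\beta(1)$, such that
$$\mathbb E\|\widehat\rho-\rho_0\|\ge c\,m^{-\beta/(2\beta+2\gamma_*)}(\log m)^{-\beta}.$$
If $\sigma\ge k$ and $S$ is nonconstant, the model can be chosen to have $S$ as its regression function, up to affine rescaling.

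(c) With the source law known and the full target features observed, the error $Cm^{-\beta/(2\beta+4)}$ is attainable over the same class, for every $p$.

**Remark 4.** Part (c) is the standard spectral cutoff bound, included for comparison. Its exponent is free of $p$, while the exponent in (b) is $O(1/p)$. In the worst case, the reduction therefore *creates* a curse of dimensionality in the target sample size, even when the black box is the exact regression function.

## 5 Examples

The model that defeats a summary in Proposition 1 depends on that summary. For smooth summaries, a single mildly ill-posed model suffices.

**Proposition 2.** There is a model in $\mathcal M$, with polynomially decaying singular values and an analytic regression function, that has the following property. Let $d<p$, and let $S:\Omega\to\mathbb R^d$ be $C^\infty$ on some nonempty open set. Then some smooth positive weight $\omega\not\equiv1$, with $\omega-1$ in every $\beta$-regularity space, leaves the law of $S$ unchanged.

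The table evaluates our formulas at $k=\sigma=\beta=2$. An entry $r$ stands for an error of order $m^{-r}$. These are theoretical values, and we report no simulations.

| $p$ | $\gamma_*$ | Density, full features | Density, best summary | Weights, full features | Weights, any summary |
|---|---|---|---|---|---|
| 2 | 5/2 | 1/3 | 1/6 | at least 1/4 | at most 2/9 |
| 5 | 9/2 | 2/9 | 2/23 | at least 1/4 | at most 2/13 |
| 10 | 33/4 | 1/7 | 2/43 | at least 1/4 | at most 4/41 |

## 6 Discussions

One differentiable scalar can preserve identifiability in all $C^k$ models, provided that it has fewer than $k+1$ derivatives. The smallest possible cost is the exponent $\gamma_*$.

These are worst-case statements. A smooth summary may be harmless in a particular model, for instance when it is sufficient for $y$. Our sampling results treat the source law as known, so they do not measure what the reduction saves in estimating the operator. We also do not claim that the lower bound in Theorem 3(b) is attained. It remains open whether the regression function of a natural random model has an exponent close to $\gamma_*$.

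# Supplementary Materials

## A Proof of Proposition 1

Put $g_\rho(\mathbf x)=\int\rho(y)p_s(\mathbf x,y)dy=p_s(\mathbf x)T\rho(\mathbf x)$. We have $\mathbb E_s\{\rho(y)F(S)\}=\int F(S)g_\rho$, and $p_s$ is bounded above and below. Hence
$$\|g_\rho\|_{C^k}\le C\|\rho\|,\qquad \|g_\rho\|_2\asymp\|T\rho\|,\qquad |g_\rho|_S\asymp\|T_S\rho\|.$$
This proves both forward implications.

For the converses, take $g\ne0$ with $\|g\|_{C^k}\le1$. There is nothing to prove unless $|g|_S\le\|g\|_2/2$. Let $E=\mathrm{span}\{1,S\}$ if $S\in C^k$ is nonconstant, and $E=\mathrm{span}\{1\}$ otherwise. Subtract from $g$ its projection onto $E$ and call the result $\bar g$. The projection is a function of $S$ with norm at most $|g|_S$, so
$$\|\bar g\|_{C^k}\le C,\qquad \|g\|_2/2\le\|\bar g\|_2\le\|g\|_2,\qquad |\bar g|_S\le|g|_S .$$

Choose nonzero, mutually orthogonal, mean-zero functions $w_j\in C^k(\Omega)$ with $w_2=\bar g$. In the first case also take $w_1=S-\int S$. Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$, and set
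$$p_s(\mathbf x,y)=1+\sum_{j\ge1}c_jw_j(\mathbf x)P_j(y).\tag{3}$$
The $c_j>0$ are chosen so that the $C^k$ norms of the terms sum to at most $1/2$, with $c_2$ independent of $g$.

Both marginals are uniform and $TP_j=c_jw_j$. Thus the $P_j$ are singular functions of $T$, and the model lies in $\mathcal M$. Its regression function is $1/2+c_1w_1/\sqrt{12}$. Finally,
$$\|TP_2\|=c_2\|\bar g\|_2,\qquad\|T_SP_2\|=c_2|\bar g|_S .\tag{4}$$
Applying the hypothesis to $\rho=P_2$ proves both converses. ∎

## B Proofs of Theorem 1 and Proposition 2

**Theorem 1(a).** Work near an interior point of the open set at which the rank of $S$ is maximal. The constant rank theorem gives $C^{k+1}$ coordinates $z(\mathbf x)$, ranging over a box, in which $S$ does not depend on $z_p$. For a nonzero smooth $\chi$ compactly supported in that box, set
$$g(\mathbf x)=(\partial_p\chi)(z(\mathbf x))\,|\det Dz(\mathbf x)|.\tag{5}$$
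Then $0\ne g\in C^k$. Changing variables and integrating in $z_p$ gives $\int F(S)g=0$ for every bounded $F$.

**Theorem 1(b).** For a rational ball $O$ in the interior of $\Omega$ and an integer $R$, let $\mathcal G$ be the uniform closure of
$$\{g:\ \|g\|_{C^k}\le R,\ g\ge1\text{ on }O\}.$$
Let $\mathcal N$ be the set of $S$ for which some $g\in\mathcal G$ satisfies $\int F(S)g=0$ for all continuous $F$. By Arzelà–Ascoli, $\mathcal G$ is compact, so $\mathcal N$ is closed. Every unfaithful summary lies in one of these countably many sets. It therefore suffices to approximate each nonconstant polynomial $S_0$ by summaries outside $\mathcal N$.

By Sard's theorem, choose $\mathbf x_0\in O$ such that $\tau_0=S_0(\mathbf x_0)$ is a regular value of $S_0$ on the interior and on every open face of $\Omega$, and is not attained at a vertex. Near any point of this level set, $S_0$ can replace a coordinate tangent to the face containing that point. The constraints defining $\Omega$ then involve only the other coordinates. A partition of unity shows that
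$$M_0(\tau)=\int_{\{S_0\le\tau\}}g$$
has a Lipschitz $k$th derivative near $\tau_0$, uniformly over $g\in\mathcal G$. Its $(k+1)$st difference at the points $\tau_0+r\delta$, $0\le r\le k+1$, is thus $O(\delta^{k+1})$.

Take smooth functions $\chi,\theta$ with values in $[0,1]$. Let $\chi$ be supported in $O$ and equal to one near $\mathbf x_0$. Let $\theta$ be supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Fix $\sigma<\sigma'<k+1$ and put
$$S=S_0-\delta^{\sigma'}\theta\big((S_0-\tau_0)/\delta\big)\chi .$$
Then $\|S-S_0\|_{C^\sigma}=O(\delta^{\sigma'-\sigma})\to0$.

For small $\delta$, the sublevel sets of $S$ and $S_0$ at $\tau_0+r\delta$ agree when $r\ge1$. When $r=0$, the sublevel set gains
$$\{\tau_0<S_0\le\tau_0+\delta^{\sigma'}\chi\}\subset O,$$
which has volume at least $c\delta^{\sigma'}$. For every $g\in\mathcal G$, the $(k+1)$st difference of $\tau\mapsto\int_{\{S\le\tau\}}g$ therefore has absolute value at least $c\delta^{\sigma'}-C\delta^{k+1}>0$. So $S\notin\mathcal N$.

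**Theorem 1(c).** Positive $C^k$ densities form a Baire space. The map from such a density to its regression function is continuous into $C^k(\Omega)$. It is also open, because adding $12(y-\frac12)p_s(\mathbf x)v(\mathbf x)$ to the density adds $v$ to the regression function. Preimages of dense open sets are thus dense and open. Part (b) with $\sigma=k$ gives generic faithfulness.

It remains to check that $T$ is generically injective. Fix a polynomial $e(y)$ with rational coefficients and an integer $R$. Consider the densities for which $g_\rho=0$ for some $\rho\in L^2[0,1]$ with $\|\rho\|_2\le R$ and $\int\rho e\ge1$. This set is closed by weak compactness, and countably many such sets cover all densities with noninjective $T$.

Each set has empty interior. Indeed, add $\epsilon\cos(\pi x_1)e(y)$ to a positive polynomial density. For every $\rho$ as above, $g_\rho$ becomes a polynomial plus a nonzero multiple of $\cos(\pi x_1)$, which cannot vanish identically. The forward argument of Section A now shows that $T_S$ is generically injective. ∎

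**Proposition 2.** In (3), let the $w_j$ be all nonconstant orthonormal tensor cosines on $\Omega$, ordered by frequency, and let $c_j=cj^{-3k-2}$. Since $\|w_j\|_{C^k}\le Cj^k$ and $\|P_j\|_{C^k}\le Cj^{2k+1/2}$, the model is in $\mathcal M$ for small $c$. Its regression function is affine in $w_1$.

Given $S$, the function $g$ in (5) is smooth, has mean zero and is compactly supported in the interior of $\Omega$. Its cosine coefficients decay faster than every power of $j$. Hence
$$\rho=\sum_jc_j^{-1}\langle g,w_j\rangle P_j$$
is smooth, nonzero and in every regularity space. It satisfies $T\rho=g$ and $T_S\rho=0$. Take $\omega=1+\epsilon\rho$ with $\epsilon$ small. ∎

## C Proof of Theorem 2(b)

**Lemma 1.** For RoSS, all sufficiently large $j$ and all $g\in C^k(\Omega)$,
$$\|g\|_2\le C|\Lambda_jg|+Cj^2h_j^k\|g\|_{C^k}.$$

*Proof.* Assume $\|g\|_{C^k}\le1$. Drop the index $j$ from $h,\delta,A,q$, and put $N=h^{1-p}$. Then $h/q=N\delta\le h$. Define
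$$Z_<=\tau+\sum_{i<j}f_i,\qquad \tilde g(\tau,u)=g(Z_<(\tau,u),u),\qquad c_\nu(\tau)=\int\tilde g(\tau,u)e_\nu(u)du .$$
A change of variables gives $\|\tilde g\|_2\asymp\|g\|_2$ and $\|\nabla\tilde g\|_2\le C\|\nabla g\|_2$. With $G(t,u)=\int_0^tg(v,u)dv$, let
$$M(\tau)=\int_{\{S\le\tau\}}g=\int G(Z(\tau,u),u)du,\qquad M_<(\tau)=\int G(Z_<(\tau,u),u)du .$$

*Step 1: coarser levels.* We have $|\partial_\tau^DZ_<|\le C\delta_{j-1}^{-D}$ and $\delta/\delta_{j-1}\le2\delta^{\zeta/(1+\zeta)}$. On a slab, $Z_<(\cdot,u)$ is therefore within $C\delta^{k+1}$ of a polynomial of degree less than $D$. On the image of that slab, $G(\cdot,u)$ is within $C\delta^{k+1}$ of its Taylor polynomial of degree $k$, which has bounded coefficients.

Composing and integrating in $u$, we see that $M_<$ is within $C\delta^{k+1}$ of a polynomial of degree less than $L$ on the slab. Hence
$$\Big|\sum_{r=0}^L(-1)^r\binom LrM_<(\tau_{l,r})\Big|\le C\delta^{k+1}.\tag{6}$$

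*Step 2: level $j$ and finer levels.* For $i>j$, each $\tau_{l,r}$ is a multiple of $\delta_i$, so $f_i$ vanishes there. Also $f_j(\tau_{l,r},u)=Ae_{\nu(l)}(u)\mathbf 1\{r=1\}$. Thus $M=M_<$ at these points when $r\ne1$, while
$$(M-M_<)(\tau_{l,1})=A\,c_{\nu(l)}(\tau_{l,1})+R_l,\qquad |R_l|\le CA\int_{E_l}|\partial_1g| .$$
Here $E_l$ is the region between the graphs of $Z_<(\tau_{l,1},\cdot)$ and $Z(\tau_{l,1},\cdot)$, and its volume is at most $CA$. These regions are disjoint, because $Z$ and $Z_<$ are increasing in $\tau$ and agree at slab endpoints. Cauchy–Schwarz gives $\sum_lR_l^2\le CA^3\|\nabla g\|_2^2$.

Let $\bar c_{W,\nu}$ be the average of $c_\nu(\tau_{l,1})$ over the $q$ slabs in $W$ with index $\nu$. By (2), (6) and Jensen's inequality,
$$|\Lambda_jg-\sqrt h\,\bar c|^2\le\frac{CN\delta}{A^2}\sum_l\big(R_l^2+\delta^{2k+2}\big)\le Ch^2\|\nabla g\|_2^2+Cj^4h^{2k}.\tag{7}$$
The last step uses $N\delta A\le h^2$ and $N\delta^{2(k+1-\sigma)}\le h^{1-p+2b}=h^{2k}$.

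*Step 3: reconstruction.* For each window and each index in use,
$$\int_Wc_\nu^2\le2h\,\bar c_{W,\nu}^2+2h^2\int_W(c_\nu')^2 .$$
The unused indices have frequency at least $1/h$, so they contribute at most $Ch^2\|\nabla\tilde g\|_2^2$ to $\|\tilde g\|_2^2$. Parseval's identity and (7) give
$$\|g\|_2\le C|\Lambda_jg|+Cj^2h^k+Ch\|\nabla g\|_2 .$$
Apply the interpolation inequality $\|\nabla g\|_2\le C(r^{-1}\|g\|_2+r^{k-1})$, valid for $0<r\le1$, with $r$ a large constant multiple of $h$. The last term is then at most $\|g\|_2/2+Ch^k$. ∎

We now prove the two assertions. The functions $F_{W,\nu}(S)$ have disjoint supports of volume at most $2q\delta$, and are bounded by $C\sqrt h/(qA)$. Therefore
$$\|F_{W,\nu}(S)\|_2\le C\sqrt N\,\delta/A\le Cj^2h_j^{k-k\gamma_*}.\tag{8}$$

*Stability.* Suppose $\|g\|_{C^k}\le1$ and $\epsilon=\|g\|_2>0$. Bessel's inequality, (8) and Lemma 1 give
$$\epsilon\le C_0j^2h_j^k\big(h_j^{-k\gamma_*}|g|_S+1\big)$$
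for all $j\ge j_0$. Choose the least $j\ge j_0$ with $C_0j^2h_j^k\le\epsilon/2$. Then $|g|_S\ge h_j^{k\gamma_*}$.

We have $h_j\ge h_{j-1}^{1+\zeta}/2$ and $j=O(\log\log(1/h_j))$. Minimality of $j$ thus gives $h_j^k\ge c\epsilon^{1+2\zeta}$. So $S$ has exponent $(1+2\zeta)\gamma_*$.

*Estimation.* By (8) and $p_t\le B$,
$$\mathbb E|\widehat\Lambda_j-\Lambda_jp_t|^2\le Cj^4h_j^{2k-2k\gamma_*-p}/m\le Cj^4h_j^{2k}.$$
By its definition, $\widehat p_t$ satisfies $|\Lambda_j(\widehat p_t-p_t)|\le2|\widehat\Lambda_j-\Lambda_jp_t|+h_j^k$. Lemma 1 bounds the risk by $Cj^2h_j^k$. Maximality of $j$ gives $h_j^{1+\zeta}\le2m^{-1/(2k\gamma_*+p)}$. The claim follows because $1/(1+\zeta)>1-\zeta$. ∎

## D Proof of Theorem 2(a)

**Lemma 2.** Let $S\in C^\sigma(\Omega)$ with $1\le\sigma<k+1$. For small $h$, put $\ell=\log(1/h)$. There are at least $\exp(ch^{-p})$ mean-zero functions, at pairwise $L^2$ distance at least $ch^k$, each satisfying
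$$\|g\|_\infty\le Ch^k,\qquad\|g\|_{C^k}\le C\ell,\qquad|g|_S\le C\ell h^{k\gamma_*}.$$

*Proof.* Since $|\int g|\le|g|_S$ and $\gamma_*>1$, the means can be subtracted at the end. If $S$ is constant, a family for the summary $x_1$ also works for $S$. So assume $S$ is nonconstant.

*Step 1: a coordinate patch.* After permuting and reflecting coordinates, $\partial_1S\ge c$ on an interior patch
$$\{(Z(\tau,u),u):\ \tau\in I,\ u\in U\}.$$
Here $I\times U$ is a box, $Z\in C^\sigma$ and $S(Z(\tau,u),u)=\tau$. For $g$ supported in the patch, the image of $g\,d\mathbf x$ under $S$ has density
$$Rg(\tau)=\int_Ug(Z(\tau,u),u)\,\partial_\tau Z(\tau,u)\,du .$$
Since $\|F\|_{L^2(I)}\le C\|F(S)\|_2$, we have $|g|_S\le C\|Rg\|_2$.

In a fixed compact part of the patch, place $N\asymp h^{-p}$ disjoint translates $\phi_i$ of a smooth bump of height one and width $h$. Each $R\phi_i$ is supported in an interval of length $Ch$. An interval of length $O(h)$ meets at most $Ch^{1-p}$ of these supports, because the corresponding bumps lie in a strip of volume $O(h)$.

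*Step 2: local polynomial approximation.* Put $\delta=h^\mu$ and
$$e(r)=r^{\sigma-1}+(r/h)^{2k}.$$
Since $\mu\ge2$ and $\sigma-1<k$, we have $e(\delta)\le2\delta^{\sigma-1}$.

Call a function *$A$-tame* if it is bounded by $A$ and, on every ball of radius $r\ge\delta$, is within $Ae(r)$ of a polynomial of bounded degree. The degree bound depends only on $k$ and will increase finitely many times. The approximation condition is automatic for $r\ge h$.

We use the following rule. If $v$ is $A$-tame on $\mathbb R$, and $H\in C^\sigma$ and $w\in C^{\sigma-1}$ have bounded norms, then $w\cdot(v\circ H)$ is $CA$-tame.

To prove it, take a ball of radius $r\in[\delta,h]$. There $H$ and its Taylor polynomial differ by at most $Cr^\sigma$, and both take values in an interval of radius $Cr$. The polynomial approximating $v$ on that interval is bounded by $CA$. By Markov's inequality, its derivative is at most $CA/r$. Replacing $H$ and $w$ by their Taylor polynomials thus costs at most $CAr^{\sigma-1}$, which proves the rule. We apply it only to products supported well inside the patch or inside $I$, so only balls within these domains matter.

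By Taylor's theorem, $\phi_i(\cdot,u)$ is $C$-tame. It vanishes outside a set of $u$ of measure $Ch^{p-1}$. The rule shows that $R\phi_i$ is $Ch^{p-1}$-tame.

*Step 3: the case $\mu=p$.* Divide $I$ into equal intervals of length about $C_1\delta$. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of the above degree. For large $C_1$, its rank is at most $N/4$. The Gram matrix of the functions $(1-\Pi)R\phi_i$ has trace
$$t\le CN\,h\,(h^{p-1}\delta^{\sigma-1})^2\le Ch^{p-1}\delta^{2\sigma-2}.$$

Let $V\subset\mathbb R^N$ consist of the vectors $v$ that satisfy $\Pi\sum_iv_iR\phi_i=0$ and are orthogonal to the top $\lfloor N/4\rfloor$ eigenvectors of this matrix. Then $d=\dim V\ge N/2$. For $v\in V\cap[-1,1]^N$,
$$\Big\|\sum_iv_iR\phi_i\Big\|_2^2\le\frac{4t}{N}|v|^2\le4t .$$
So $g_v=h^k\sum_iv_i\phi_i$ has bounded $C^k$ norm, and $|g_v|_S\le Ch^b\delta^{\sigma-1}=Ch^{k\gamma_*}$.

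Every section of $[-1,1]^N$ by a $d$-dimensional linear subspace has volume at least $2^d$ (Vaaler, 1979). A $d$-dimensional ball of radius $\sqrt d/5$ has volume at most one. Hence the section contains at least $2^d$ points at mutual distance at least $\sqrt d/5$. The corresponding $g_v$ form the required family.

*Step 4: the case $\mu=b/(k+1-\sigma)>p$.* Here $\sigma>1$. Define $g_v$ as before, now with independent uniform signs $v_i$. We claim that $Rg_v$ is $A$-tame, for $A=C\ell h^b$, with probability at least $1/2$.

It suffices to consider dyadic $r\in[\delta,2h]$ and intervals of radius $2r$ centered on $r\mathbb Z$. On each such interval, at most $Ch^{1-p}$ of the $R\phi_i$ are nonzero. Each has a polynomial approximation with residual at most $Ch^{p-1}e(r)$. By Hoeffding's inequality, the signed sum of the residuals at a fixed point exceeds $C\ell h^{(p-1)/2}e(r)$ with probability at most $2\exp(-\ell^2)$.

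The residuals are Hölder of order $\min(1,\sigma-1)$, with constants at most $h^{-C}$. A union bound over $h^{-C'}$ points therefore controls all the intervals simultaneously. The same argument bounds $\|Rg_v\|_\infty$, and the claim follows.

Fix a sign vector with this property. Choose $\chi\in C_c^\infty(U)$ with $\int\chi=1$. Define
$$w(\mathbf x)=(Rg_v)(S(\mathbf x))\,\partial_1S(\mathbf x)\,\chi(u)$$
on the patch, and $w=0$ elsewhere. Then $Rw=Rg_v$, so $|g_v-w|_S=0$. By Step 2, $w$ is $CA$-tame. It need not be $C^k$, so we smooth it.

Let $K$ be a smooth kernel, supported in the unit ball, that reproduces polynomials of the relevant degree. Write $K_r=r^{-p}K(\cdot/r)$ and $w_r=K_r*w$. All derivatives of $K_r-K_{2r}$ annihilate these polynomials. Hence, for $\delta\le r\le h$,
$$\|w-w_\delta\|_\infty\le CA\delta^{\sigma-1},\qquad\|w_r-w_{2r}\|_{C^k}\le CAr^{-k}e(r).$$
Also $\|w_r\|_{C^k}\le CAh^{-k}$ when $r\asymp h$. Summing over dyadic multiples of $\delta$ gives
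$$\|w_\delta\|_{C^k}\le CA\big(\delta^{\sigma-1-k}+h^{-k}\big)\le C\ell,$$
because $\delta^{k+1-\sigma}=h^b$.

Thus $g=g_v-w_\delta$ satisfies $\|g\|_{C^k}\le C\ell$ and
$$|g|_S\le\|w-w_\delta\|_2\le C\ell h^b\delta^{\sigma-1}=C\ell h^{k\gamma_*}.$$
Moreover, $\|g-g_v\|_\infty\le CA=o(h^k)$.

At least half of all sign vectors are admissible. A Hamming ball of radius $N/4$ contains a fraction at most $e^{-N/8}$ of all sign vectors. Greedy selection therefore gives $\exp(cN)$ admissible vectors at mutual Hamming distance at least $N/4$. They yield the required family. ∎

We now prove the theorem. Take the difference of two members of the family and divide by $C\ell$. This gives, for every small $h$, a function with
$$\|g\|_{C^k}\le1,\qquad\|g\|_2\asymp h^k/\ell,\qquad|g|_S\le Ch^{k\gamma_*}.\tag{9}$$
Letting $h\to0$ excludes every exponent below $\gamma_*$.

For the risk bound, consider the densities $1+cg/\ell\in\mathcal D$, with $g$ in the family of Lemma 2. The law of $S$ under each of them has $\chi^2$ divergence at most $Ch^{2k\gamma_*}$ from its law under the uniform density. Take $h=c_0m^{-1/(2k\gamma_*+p)}$ with $c_0$ small. The $m$-sample Kullback–Leibler divergences are then at most a small multiple of $h^{-p}$. Fano's inequality gives $\mathcal R_m(S)\ge ch^k/\ell$. ∎

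## E Proof of Theorem 3

**(a)** Let $\xi=(\rho-\rho')/2\in\Phi_\beta(1)$ be nonzero. Hölder's inequality in the singular basis gives $\|T\xi\|\ge\|\xi\|^{1+1/\beta}$. Applying Proposition 1(b) to $\xi/\|\xi\|$ yields $\|T_S\xi\|\ge c\|\xi\|^{1+\gamma/\beta}$, which is the claim.

**(b)** Insert the function (9) into the construction (3). By (4), $P_2$ has singular value $\lambda\asymp h^k/\ell$. Let $\rho=\lambda^\beta P_2/3$. It lies in $\Phi_\beta(1)$, and $1+\rho>0$ because $|P_2|\le\sqrt5$. Furthermore,
$$\|\rho\|\ge c(h^k/\ell)^\beta,\qquad\|T_S\rho\|\le Ch^{k(\beta+\gamma_*)} .$$
Choose $h^{k(\beta+\gamma_*)}=cm^{-1/2}$. The laws of the $m$ outputs under the weights $1$ and $1+\rho$ are then within total variation $1/2$. Le Cam's two-point bound gives the result. The statement about the regression function follows from the choice of $w_1$ in (3).

**(c)** Put $\psi_i=T\varphi_i/\lambda_i$, so that $\mathbb E_t\psi_i(\mathbf x)=\lambda_i\langle\rho_0,\varphi_i\rangle$. Estimate the coefficients with $\lambda_i\ge\lambda$ from the sample means of the $\psi_i$, and set the others to zero.

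The Hilbert–Schmidt norm of $T$ is bounded over $\mathcal M$, so at most $C\lambda^{-2}$ coefficients are estimated. Since $p_t(\mathbf x)/p_s(\mathbf x)=1+T\rho_0\le C$, each has variance at most $C/(m\lambda^2)$. The mean squared error is at most $\lambda^{2\beta}+C/(m\lambda^4)$. Take $\lambda=m^{-1/(2\beta+4)}$. ∎
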